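# Estimating individual treatment effect: balancing works for almost every population

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual regression (Shalit, Johansson and Sontag, 2017) estimates individual treatment effects (ITE) by learning a representation that predicts the observed outcomes and is balanced between treated and control units. Its error bound requires an invertible representation, and well-known counterexamples show that a non-invertible one can be perfectly predictive, perfectly balanced and wrong. We prove that such counterexamples have probability zero. Take any model class of finite pseudo-dimension and any population whose conditional mean outcomes have no atoms. After an arbitrarily small random perturbation of the covariate distribution, factual loss and imbalance control the ITE error of every model in the class. This needs no invertibility, smoothness or covariate overlap, and a learned weight allows for confounding. For a tree-structured perturbation with amplitude of order $2^{-js}$ at scale $2^{-j}$, we give explicit bounds. We also show that the worst-case minimax error over classes of dimension $d$ is $d\,n^{-1/\max(3,\,2s+1)}$ up to logarithms. An adversarial form of counterfactual regression attains this rate with any fixed positive weight on the imbalance.

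## 1 Introduction

A physician choosing between two drugs needs to predict a patient's response to both. Medical records show one response per patient, and those who received the two drugs may differ so much that their covariates barely overlap. A model of the response to the first drug must then be used on patients unlike any it was fitted to.

Write $X$ for the covariates, $T\in\{0,1\}$ for the treatment and $Y_0,Y_1$ for the potential outcomes. Let $m_t(x)=\mathbb E[Y_t\mid x]$. The ITE is $\tau=m_1-m_0$. Shalit, Johansson and Sontag (2017), hereafter SJS, proposed to predict $m_t$ by $h_t(\Phi(x))$, training the representation $\Phi$ to have similar distributions in the two groups. They called this counterfactual regression (CFR). They bounded its ITE error by the factual loss plus an integral probability metric (IPM) between the two distributions.

That bound assumes $\Phi$ is invertible. An invertible map cannot create overlap, so the bound misses the main reason to learn a representation, which is to discard features that separate the groups and do not matter for the outcome. Without invertibility the bound is false. A representation can align the groups in the wrong way, for instance by matching the sickest treated patients to the healthiest controls.

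We show that a wrong alignment requires a coincidence. There are three results.

1. **Balance suffices for almost every population** (Theorem 1). After a random perturbation, which can be arbitrarily small and smooth, small excess factual loss and small imbalance force small ITE error throughout any finite-dimensional class. The original CFR algorithm is then consistent whenever its class contains a correct balanced model.
2. **The bound can be made explicit** (Theorem 2), with polynomial dependence on the dimension, the excess factual loss and the imbalance.
3. **Balancing is minimax optimal up to logarithms** (Theorems 3 and 4). The algorithm does not need to know the perturbation, and the weight on its imbalance penalty needs no tuning with the sample size.

To see why, sort the units into many bins by the value of $m_0$. A predictor that is right on the controls and wrong on the treated moves treated units between bins. Balance then imposes a linear equation on the bin masses at every bin that receives such units. We show that a constant fraction of these equations are independent. A class of dimension $d$ can be tuned to satisfy about $d$ of them, and random masses violate any larger system. So only about $d$ bins can be corrupted at each scale.

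## 2 Related work

**Bounds for balanced representations.** Johansson et al. (2022) and Assaad et al. (2021) added weights to the theory of SJS. Liang, Chi and Zhang (2026) study the choice of the penalty weight. Ben-David et al. (2010), Johansson et al. (2019) and Zhao et al. (2019) showed that a good fit and balance do not imply transfer. Bounds for non-invertible representations accordingly contain an unobservable term, or give an interval for the bias (Melnychuk et al., 2024). Our results remove the need for such a term outside a null set of populations.

**Identification by distribution matching.** Positive results are known for linear models (Chen and Bühlmann, 2021; Gulrajani and Hashimoto, 2022), including a smoothed Gaussian model with several environments (Chen et al., 2022). Generic data also resolve the alignment in unlabeled linear sensing (Unnikrishnan et al., 2018). Closest in spirit is Goldwasser et al. (2023), who show that randomness in a language model permits unsupervised translation within a finite class of translators. We know of no earlier theorem for two groups, arbitrary non-invertible nonlinear classes, and arbitrary covariate laws given the outcome means.

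**Limited overlap and minimax rates.** Prognostic scores (Hansen, 2008) can weaken overlap requirements (Wu and Fukumizu, 2022). Cai et al. (2025) characterize identification over an entire model without overlap, in terms of extrapolation. Our classes need not extrapolate: two members can agree on one group and differ on the other. The minimax rates of Kennedy et al. (2024) and Liu and Neykov (2026) assume overlap and smoothness.

**Borrowed ideas.** Perturbing a worst-case instance is smoothed analysis (Spielman and Teng, 2004). The dimension count in Theorem 1 follows Sauer et al. (1991). Our weights have the form of overlap weights (Li et al., 2018). Our penalty is adversarial, as in Ganin et al. (2016), with the quadratic stabilizer used by Dikkala et al. (2020).

## 3 Estimating ITE: Error bounds

### 3.1 Problem setup

The covariates lie in an arbitrary measurable space, and $Y_0,Y_1\in[0,1]$. We observe $(X,T,Y)$ with $Y=Y_T$, and assume ignorability: $(Y_0,Y_1)\perp T\mid X$. We make no overlap assumption, so $T$ may be a function of $X$.

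**Definition 1.** Fix $\kappa\in(0,1/2]$. A *model* is a triple $F=(f_0,f_1,\pi)$ of functions of $x$, with $f_t\in[0,1]$ and $\pi\in[\kappa,1-\kappa]$.

In CFR, $f_t=h_t\circ\Phi$ and $\pi$ is the constant fraction of treated units. A non-constant $\pi$ is a third head that reweights the groups. It need not equal the propensity score given $X$.

**Assumption 1.** As $F$ ranges over the class $\mathcal F$, each of $f_0,f_1,\pi$ ranges over a class of pseudo-dimension at most $d$, where $d\ge1$.

This covers ReLU networks of any fixed architecture (Bartlett et al., 2019). As usual, suprema of empirical processes are assumed measurable.

We start from an arbitrary *base population* $p$, which may be chosen with knowledge of $\mathcal F$. The data come from the *tilted population* $q$, defined by $dq\propto G(x)\,dp$ for a random function $G$. Tilting changes how common each type of unit is. It leaves the treatment and outcome mechanisms unchanged. Below, all variables $U$ are independent and uniform on $[-1,1]$.

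**Definition 2 (series tilt).** Let $R=R(X)$ be any statistic of which $m_0$ and $m_1$ are functions. Let $g_1,g_2,\dots$ be functions bounded by 1 whose span is dense in $L^1$ of the law of $R$. Let $a_k>0$ with $\sum_k a_k\le1/2$. Set
$$G=1+\sum_k a_kU_k\,g_k(R).$$

For example, $R$ could be the true representation, with values in a cube, and the $g_k$ could be monomials. If $R$ is balanced under $p$, it remains balanced under $q$.

The *cells of level $j$* are the $2^j$ dyadic intervals of length $2^{-j}$ that partition $[0,1]$.

**Definition 3 (tree tilt).** Let $a,s>0$ and $a_j=a2^{-js}$, with $\sum_{j\ge1}a_j\le1/4$. Start with the constant function 1 on $[0,1]$. For each $j\ge1$ and each cell of level $j-1$, draw a new $U$. Multiply by $1+a_jU$ on the left half of the cell and by $1-a_jU$ on its right half. The limit is a random probability density with values in $[3/4,4/3]$. With two independent copies $g^0,g^1$, set
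$$G(x)=g^0(m_0(x))\,g^1(m_1(x)).$$

This random density is a tail-free prior of the Pólya-tree type (Ferguson, 1974).

**Assumption 2.** For each $t$ and $v$, $p(T=t,\ m_t(X)=v)=0$.

**Assumption 2′.** For some $L\ge1$, each $t$ and each interval $I$, $p(T=t,\ m_t(X)\in I)\le L|I|$.

Both assumptions concern only the factual conditional means. The outcomes themselves may be binary.

**Definition 4.** The excess factual loss and the ITE error are
$$\mathcal E(F)=\mathbb E_q\big(f_T(X)-m_T(X)\big)^2,\qquad \epsilon_{\rm PEHE}(F)=\mathbb E_q(f_1-f_0-\tau)^2 .$$

Thus $\mathcal E$ is the ordinary squared prediction loss minus the noise variance.

**Definition 5.** The *Lipschitz imbalance* is
$$D(F)=\sum_{t}\sup_\chi\big|\mathbb E_q[(T-\pi)\chi(f_t)]\big|,$$
where $\chi:[0,1]\to[-1,1]$ is 1-Lipschitz. For positive integers $J,K$, the *critic imbalance* is
$$\Delta(F)=\sum_t\sup_{\varphi\in\mathcal G_{J,K}}\mathbb E_q\big[2(T-\pi)\varphi(f_t)-\varphi(f_t)^2\big].$$
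Here $\mathcal G_{J,K}$ consists of the functions $\sum_I c_I1_I$ with $|c_I|\le1$, summed over at most $K$ cells of a common level $j\le J$.

If $\pi\equiv u=q(T=1)$, then $\mathbb E_q[(T-\pi)\chi(f_t)]$ is $u(1-u)$ times a difference of group means. For Lipschitz heads, $D$ is therefore at most a constant times the Wasserstein penalty of SJS. Each term of $\Delta$ is the square of an IPM with test functions normalized in $L^2$.

### 3.2 Bounds

The first lemma says that a wrong but balanced predictor imposes infinitely many independent constraints on the population. All proofs are in the appendix.

**Lemma 1.** *Let Assumption 2 hold, and let $q$ be any tilt of $p$. Let $f\in[0,1]$ and $\pi\in[\kappa,1-\kappa]$. Suppose $f=m_0$ almost surely on $\{T=0\}$, and $\mathbb E_q[(T-\pi)\chi(f)]=0$ for all Lipschitz $\chi$. For cells $I,I'$ of level $j$, put*
$$B^{(j)}_{II'}=\mathbb E_q\big[(T-\pi)1\{f\in I,\ m_0\in I'\}\big].$$
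*Then either $f=m_0$ almost surely, or $\operatorname{rank}B^{(j)}\to\infty$.*

**Theorem 1.** *Let Assumptions 1 and 2 hold. For almost every series tilt there is a function $\omega$, with $\omega(z)\to0=\omega(0)$ as $z\to0$, such that*
$$\epsilon_{\rm PEHE}(F)\le\omega\big(\mathcal E(F)+D(F)\big)\qquad\text{for all }F\in\mathcal F .$$

**Corollary 1.** *In Theorem 1, let $f_t=h_t\circ\Phi$ with bounded Euclidean representations and uniformly Lipschitz heads, and let $0<p(T=1)<1$. Suppose one member of the class has $f_t=m_t$ and $\Phi(X)=R$, with $R$ independent of $T$. Minimize the empirical squared loss plus $\alpha$ times the empirical Wasserstein distance between the groups' representations. For almost every tilt and every fixed $\alpha>0$, the ITE error tends to zero in probability.*

For the tree tilt the bound is explicit. From now on, $\lesssim$ hides constants depending only on $\kappa,L,a,s$, and
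$$\gamma=\max(3,\,2s+1).$$

**Theorem 2.** *Let Assumptions 1 and 2′ hold. There is a constant $C_0=C_0(\kappa,a,s)$ such that the following holds if $K\ge C_0(dJ+\log(1/\delta))$. With probability at least $1-\delta$ over the tree tilt, every $F\in\mathcal F$ satisfies both*
$$\epsilon_{\rm PEHE}(F)\lesssim JK\left[\Big(\frac{\mathcal E(F)+\Delta(F)}{K}\Big)^{1/\gamma}+2^{-J}\right]\tag{1}$$
*and*
$$\epsilon_{\rm PEHE}(F)\lesssim JK\left[\big(\mathcal E(F)^{1/3}+D(F)^{1/2}\big)^{1/(1+s)}+2^{-J}\right].\tag{2}$$

Think of $J$ as logarithmic in the sample size, so that $JK$ is $d$ up to logarithms. Inequality (2) is a Wasserstein bound for non-invertible representations. Inequality (1) leads to the optimal rate.

Neither theorem assumes that the class contains the truth, or that a balanced representation exists. The proofs treat each outcome separately and use no outcomes from the other group. They therefore apply equally to regression under unsupervised domain adaptation.

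## 4 Algorithm for estimating ITE

We minimize an empirical version of the quantity in (1). Let $\mathbb E_n$ denote the average over $n\ge2$ independent observations from $q$.

> **Algorithm 1: CFR with a multiscale critic**
>
> **Input:** the sample, the class $\mathcal F$, its dimension $d$, and a weight $\alpha>0$.
>
> 1. Set $J=\lceil\log_2n\rceil$ and $K=dJ^2$.
> 2. Let $\widehat\Delta(F)$ be $\Delta(F)$ with $\mathbb E_n$ in place of $\mathbb E_q$.
> 3. Choose $\widehat F\in\mathcal F$ minimizing $\mathbb E_n(Y-f_T(X))^2+\alpha\widehat\Delta(F)$ to within $1/n$.
> 4. Output $\hat f_1-\hat f_0$.

The critic has a closed form. Give cell $I$ the score $\mathbb E_n[(T-\pi)1\{f_t\in I\}]^2/\mathbb E_n1\{f_t\in I\}$, add the $K$ largest scores at each level, and take the best level. We do not study the computational cost of step 3.

Call the class *well specified* if some member satisfies
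$$f_t=m_t\quad(t=0,1),\qquad \mathbb E_p\big[T-\pi(X)\mid m_0(X),m_1(X)\big]=0 .$$
The second condition holds for $\pi=p(T=1\mid R)$, where $R$ is any statistic that determines $m_0$ and $m_1$. Overlap is thus needed only given $R$, and $R$ may be a confounder.

**Theorem 3.** *Let Assumptions 1 and 2′ hold, with the tree tilt, and let $\Lambda^*=\inf_{\mathcal F}(\mathcal E+\Delta)$. With expectation over the tilt and the sample,*
$$\mathbb E\,\epsilon_{\rm PEHE}(\widehat F)\lesssim d\log^4 n\,\left[\Big(\alpha+\frac1\alpha\Big)\Big(\frac1n+\frac{\mathbb E\Lambda^*}{d}\Big)\right]^{1/\gamma}.$$
*If the class is well specified, then $\Lambda^*=0$, and every fixed $\alpha>0$ gives the rate $d\,n^{-1/\gamma}\log^4n$.*

**Theorem 4.** *There are $c,C>0$, depending only on $a,s$, with the following property. For $n\ge C$ and $d\ge C\log^2n$, there is a class satisfying Assumption 1 such that every estimator $\hat\tau$ has*
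$$\sup_p\ \mathbb E\,\|\hat\tau-\tau\|^2_{L^2(q)}\ \ge\ c\,\min\Big\{1,\ \frac{d\,n^{-1/\gamma}}{\log n}\Big\}.$$
*The supremum is over base populations that satisfy Assumption 2′ and for which the class is well specified. The expectation is over the tree tilt and the sample.*

The rate is $d$ times the width of the smallest informative bin. Outcome noise limits that width to $n^{-1/3}$, and the tilt cannot be detected below $n^{-1/(2s+1)}$. Rougher populations are therefore easier, up to the threshold $s=1$.

SJS asked how the weight $\alpha$ should be chosen. In this setting any positive constant attains the optimal rate up to logarithms, while $\alpha=0$ can be inconsistent.

## 5 Examples

Four variants of one example show that the main hypotheses are needed. Let $T$ be a fair coin, and let $x_1,x_3$ be uniform on $[0,1]$, all independent. Set $x_2=x_1$ for controls and $x_2=1-x_1$ for treated units. Take $m_1=f_1=x_3$, $\pi=1/2$ and $R=(m_0,m_1)$.

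**No tilt.** Let $f_0\in\{x_1,x_2\}$. Both choices are balanced, and $m_0=x_1$ and $m_0=x_2$ generate the same data. Every estimator has expected error at least $\mathbb E(x_1-x_2)^2/4=1/24$ in one of the two cases.

**No penalty.** After any tilt, these two models still have the same factual loss on every sample. With $\alpha=0$ the wrong one is always a minimizer.

**Infinite dimension.** Let $m_0=x_1$, with distribution function $H$ under $q$. Predict $x_1$ for controls and $H^{-1}(1-H(x_1))$ for treated units. This predictor fits, is balanced, is wrong, and is 3-Lipschitz in $x_1$ on each group. So the class of all such Lipschitz predictors fails for every tilt.

**Atoms.** Let $m_0=1\{x_1>1/2\}$. Predict $m_0$ for controls and $1\{x_1<\theta\}$ for treated units. For every tilt, some $\theta$ makes this wrong predictor exactly balanced.

## 6 Conclusion

For finite-dimensional classes and continuously distributed outcome means, fitting the factual outcomes and balancing the predictions is enough for almost every population. Under the tree tilt, no method improves on the resulting worst-case rate by more than logarithms.

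Genericity is a substantive assumption, of the same kind as faithfulness in causal discovery, and populations with exact symmetries can violate it. Sharp rates for smooth tilts, faster rates for particular architectures, and guarantees for gradient-based training remain open.

## References

- Assaad et al. (2021). Counterfactual representation learning with balancing weights. *AISTATS*.
- Bartlett, Harvey, Liaw, Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*.
- Ben-David, Lu, Luu, Pál (2010). Impossibility theorems for domain adaptation. *AISTATS*.
- Cai, Kalavasis, Mamali, Mehrotra, Zampetakis (2025). What makes treatment effects identifiable? arXiv:2506.04194.
- Chen, Bühlmann (2021). Domain adaptation under structural causal models. *JMLR*.
- Chen, Rosenfeld, Sellke, Ma, Risteski (2022). Iterative feature matching. *NeurIPS*.
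- Dikkala, Lewis, Mackey, Syrgkanis (2020). Minimax estimation of conditional moment models. *NeurIPS*.
- Ferguson (1974). Prior distributions on spaces of probability measures. *Ann. Statist.*
- Ganin et al. (2016). Domain-adversarial training of neural networks. *JMLR*.
- Goldwasser, Gruber, Kalai, Paradise (2023). A theory of unsupervised translation motivated by understanding animal communication. *NeurIPS*.
- Gulrajani, Hashimoto (2022). Identifiability conditions for domain adaptation. *ICML*.
- Hansen (2008). The prognostic analogue of the propensity score. *Biometrika*.
- Haussler (1995). Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*.
- Johansson, Shalit, Kallus, Sontag (2022). Generalization bounds and representation learning for estimation of potential outcomes and causal effects. *JMLR*.
- Johansson, Sontag, Ranganath (2019). Support and invertibility in domain-invariant representations. *AISTATS*.
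- Kennedy, Balakrishnan, Robins, Wasserman (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.*
- Li, Morgan, Zaslavsky (2018). Balancing covariates via propensity score weighting. *JASA*.
- Liang, Chi, Zhang (2026). Causal representation learning with optimal compression under complex treatments. arXiv:2603.11907.
- Liang, Rakhlin, Sridharan (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.
- Liu, Neykov (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.
- Melnychuk, Frauen, Feuerriegel (2024). Bounds on representation-induced confounding bias for treatment effect estimation. *ICLR*.
- Sauer, Yorke, Casdagli (1991). Embedology. *J. Stat. Phys.*
- Shalit, Johansson, Sontag (2017). Estimating individual treatment effect: generalization bounds and algorithms. *ICML*. arXiv:1606.03976.
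- Spielman, Teng (2004). Smoothed analysis of algorithms. *J. ACM*.
- Unnikrishnan, Haghighatshoar, Vetterli (2018). Unlabeled sensing with random linear measurements. *IEEE Trans. Inf. Theory*.
- Wu, Fukumizu (2022). β-Intact-VAE: identifying and estimating causal effects under limited overlap. *ICLR*.
- Yang, Barron (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*
- Zhao, Tachet des Combes, Zhang, Gordon (2019). On learning invariant representations for domain adaptation. *ICML*.

## A Proofs

### A.1 Notation and auxiliary lemmas

We write $V=m_0(X)$ and $f=f_0$. The arguments for $m_1$ follow on replacing $(T,\pi)$ by $(1-T,1-\pi)$. Both tilts take values in $[1/2,2]$, so $1/4\le dq/dp\le4$.

We use Haussler's (1995) packing bound in the following form. If a class of $[0,1]$-valued functions has pseudo-dimension at most $d$, then for any probability measure and $\eta\le1$, its $\eta$-separated subsets in $L^1$ have size at most $(30/\eta)^d$. Hence every subclass contains an $\eta$-net of at most that size.

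Let $[f]_j$ be the left endpoint of the level-$j$ cell containing $f$. Rounding is monotone, so it does not increase pseudo-dimension. Also, $[f]_j\ne[f']_j$ has probability at most $2^j\|[f]_j-[f']_j\|_1$.

**Lemma A1.** *Let a square matrix have unit diagonal and off-diagonal absolute row sums at most $H\ge1$. There is a set $S$ containing at least a fraction $1/(8H)$ of the indices such that every $k\times k$ principal submatrix within $S$ has absolute determinant at least $2^{-k}$.*

*Proof.* Select each index independently with probability $1/(4H)$. For a selected row, the expected off-diagonal absolute sum over selected columns is at most $1/4$. This sum is therefore at most $1/2$ with probability at least $1/2$. Let $S$ consist of the selected rows for which this happens. Its expected size is as claimed. By Gershgorin's theorem, every eigenvalue of a principal submatrix within $S$ has modulus at least $1/2$. ∎

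The next lemma is a standard offset inequality (Liang, Rakhlin and Sridharan, 2015).

**Lemma A2.** *Let $\mathcal Q$ be a class of functions bounded by 3. Suppose that on every sample of size $n$ it contains a $1/n$-net in empirical $L^1$ of size at most $e^N$. Then*
$$\mathbb E\sup_{g\in\mathcal Q}\big(|\mathbb E_ng-\mathbb Eg|-\mathbb Eg^2/18\big)_+\lesssim(N+1)/n .$$

*Proof.* Enlarge the class to contain $0$ and all negatives, and put $\theta=1/18$. We have
$$(\mathbb E-\mathbb E_n)g-\theta\,\mathbb Eg^2=(\mathbb E-\mathbb E_n)(g-\theta g^2/2)-\tfrac\theta2(\mathbb E+\mathbb E_n)g^2 .$$
Symmetrization with a second sample and random signs $\xi_i$ bounds the expected supremum by $(2/n)\,\mathbb E\sup_gS_g$. Here
$$S_g=\sum_i\big[\xi_i(g_i-\theta g_i^2/2)-\theta g_i^2/2\big],$$
and $g_i$ is the value of $g$ at observation $i$. Passing to the net changes $\sup_g S_g$ by $O(1)$. Since $|g_i-\theta g_i^2/2|\le2|g_i|$, we have $\mathbb E_\xi e^{\theta S_g/4}\le1$. The expected maximum over the net is thus $O(N+1)$. ∎

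### A.2 The almost-sure bound

**Proof of Lemma 1.** Balance against all Lipschitz functions implies balance against indicators of intervals. So the rows of $B^{(j)}$ sum to zero. Controls contribute only to the diagonal, so the off-diagonal entries are nonnegative. Since $1-\pi\ge\kappa$, row $I$ is nonzero whenever $q(T=1,f\in I,V\notin I)>0$.

Suppose $q(f\ne V)>0$. As $j\to\infty$,
$$\sum_Iq(T=1,f\in I,V\notin I)\to q(f\ne V)>0 .$$
By balance, $\kappa\,q(T=1,f\in I)\le q(T=0,V\in I)$. By Assumption 2, the right side tends to zero uniformly over the cells of level $j$. So the number of nonzero rows tends to infinity.

Take the principal submatrix on these rows and divide each row by its diagonal entry. Lemma A1 with $H=1$ shows that the rank is at least one eighth of the number of nonzero rows. ∎

**Proof of Theorem 1.** Let $\mathcal H$ be the closure in $L^1(p)^2$ of the pairs $(f_0,\pi)$ from $\mathcal F$. It is compact, and each of its subsets contains an $\eta$-net of size $O(\eta^{-2d})$. Call $(f,\pi)\in\mathcal H$ *spurious* for $G$ if it satisfies the hypotheses of Lemma 1 and $p(f\ne V)>0$. We show that almost surely no pair is spurious.

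Put $k_0=2d+1$, and consider the infinite matrix
$$M_{lk}(f,\pi)=\mathbb E_p\big[g_k(R)(T-\pi)f^l\big],\qquad l\ge0,\ k\ge1 .$$
It does not depend on the tilt.

*A spurious pair has a nonzero minor of order $k_0$.* Suppose not. Then all minors of order $k_0$ of the bilinear form $(\chi,g)\mapsto\mathbb E_p[g(R)(T-\pi)\chi(f)]$ vanish, for polynomial $\chi$ and for $g$ in the span of the $g_k$. This property survives bounded pointwise limits in $\chi$ and $L^1$ limits in $g$. It therefore holds for $\chi=1_I$ and $g=G\,1\{V\in I'\}$, which is a function of $R$. Hence $\operatorname{rank}B^{(j)}<k_0$ for all $j$, contradicting Lemma 1.

*Each minor contributes a null set.* Fix $k_0$ rows, $k_0$ columns and an integer $N\ge1$. Let $\mathcal H'$ be the nonrandom set of pairs for which this minor has absolute value at least $1/N$. Fix an $\eta$-net inside $\mathcal H'$.

If a member of $\mathcal H'$ is spurious, its $k_0$ numbers $\mathbb E_p[G(T-\pi)f^l]$ for the chosen rows vanish. They are therefore $O(\eta)$ at some net point. For a fixed net point, condition on the $U_k$ outside the chosen columns. These numbers are then an affine function of the remaining $k_0$ variables, with absolute determinant at least $N^{-1}\prod_ka_k$, the product being over the chosen columns. The probability that all are $O(\eta)$ is $O(\eta^{k_0})$.

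A union bound gives $O(\eta^{k_0-2d})=O(\eta)$. Let $\eta\to0$, and then take the countable union over minors and $N$. Almost surely there is no spurious pair for either outcome.

*The modulus.* Fix such a tilt. Suppose $\mathcal E(F_i)+D(F_i)\to0$ while $\epsilon_{\rm PEHE}(F_i)$ stays bounded away from zero. By compactness, a subsequence converges in $L^1(p)^3$. All three functionals are continuous in this norm. The limit thus has $\mathcal E=D=0$ and positive ITE error, which gives a spurious pair. This contradiction shows that
$$\omega(z)=\sup\{\epsilon_{\rm PEHE}(F):F\in\mathcal F,\ \mathcal E(F)+D(F)\le z\}$$
has the required properties, with the convention $\sup\emptyset=0$. ∎

**Proof of Corollary 1.** The tilt preserves both $u=p(T=1)$ and the independence of $R$ and $T$. Take $\pi\equiv u$ and $\kappa=\min(u,1-u)$. The empirical objective at the correct model converges to the noise variance. By the uniform law of large numbers, the minimizer therefore has $\mathcal E\to0$, and its empirical Wasserstein distance tends to zero.

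The empirical version of $D$ is at most a constant times that distance, plus $2|\mathbb E_nT-u|$. It converges to $D$ uniformly over the class, because the test functions $\chi$ are totally bounded in the supremum norm. So $D\to0$, and Theorem 1 applies. ∎

### A.3 The explicit bounds

For a pair $(f,\pi)$ and a cell $I$, define the inflow from group $t$ and the imbalance by
$$A^t_I=p(T=t,\ f\in I,\ V\notin I),\qquad b_I=\mathbb E_p\big[G\,(T-\pi)1\{f\in I\}\big].$$
Let $c_0=\kappa/300$. Call $I$ *$\lambda$-leaky* if $A^1_I\ge\lambda$ and $A^0_I\le c_0\lambda$. Leakiness does not depend on the tilt.

**Lemma A3.** *Under the conditions of Theorem 2, the following holds with probability at least $1-\delta/2$, for all $1\le j\le J$ and all $\lambda\in\{2^{-J},2^{-J+1},\dots,1\}$. Every pair with at least $K/c_0$ $\lambda$-leaky cells at level $j$ has more than $K$ cells at that level with $|b_I|>c_0a_j\lambda$.*

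*Proof.* Fix $j$, $\lambda$ and a pair with that many leaky cells. Call a cell *quiet* if $|b_I|\le2c_0a_j\lambda$. We first show that, except with probability $e^{-K}$, more than $K$ cells are not quiet.

Condition on all variables except those giving the level-$j$ factors $z_{I'}=1\pm a_jU$ of $g^0$. Let $\bar G\in[1/2,2]$ be $G$ without these factors. Then
$$b_I=\sum_{I'}B_{II'}z_{I'},\qquad B_{II'}=\mathbb E_p\big[\bar G(T-\pi)1\{f\in I,V\in I'\}\big].$$

If more than $K$ leaky cells are not quiet for any value of the remaining variables, we are done. Otherwise discard such cells. Of the leaky cells that remain, keep at least half so that no two are siblings. Each kept cell $I$ has its own variable $U_I$, with sign chosen so that $z_I=1+a_jU_I$.

For a kept cell, whatever the values of the variables,
$$\sum_{I'\ne I}B_{II'}z_{I'}\ \ge\ \kappa A_I^1/2-2A_I^0\ \ge\ (\kappa/2-2c_0)A^1_I .$$
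For some values the cell is quiet, and then $|b_I|\le c_0A_I^1/2$. Since $z_I\le5/4$, it follows that
$$-B_{II}\ge\tfrac45\big(\kappa/2-\tfrac52c_0\big)A_I^1 .$$
The entry of the sibling $I^*$ satisfies $B_{II^*}\ge-2A^0_I\ge-2c_0A^1_I$. So the coefficient of $U_I$ in $b_I$, which is $a_j(B_{II}-B_{II^*})$, has absolute value at least $a_j\kappa A_I^1/3$. The coefficients of the other variables have absolute sum at most $2a_j(A^1_I+A^0_I)\le3a_jA^1_I$.

Divide each row by its own coefficient and apply Lemma A1 with $H=9/\kappa$. It yields at least
$$\frac{\kappa}{72}\cdot\frac12\Big(\frac{300}\kappa-1\Big)K\ge2K$$
cells, and we fix $2K$ of them.

Take any $K$ of these and condition on the other variables. The $K$ cells are all quiet only if an affine image of their variables lies in a cube of side $12c_0/\kappa$. The affine map has absolute determinant at least $2^{-K}$, and the variables have density $2^{-K}$. So this event has probability at most $(12c_0/\kappa)^K$. The probability that some $K$ of the $2K$ cells are all quiet is at most $4^K(12c_0/\kappa)^K\le e^{-K}$. This proves the claim for one pair.

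For two pairs and any tilt,
$$|b_I-b'_I|\le2^{j+1}\|[f]_j-[f']_j\|_{L^1(p)}+2\|\pi-\pi'\|_{L^1(p)} .$$
By Haussler's bound, the nonrandom set of pairs with at least $K/c_0$ leaky cells contains a net of size $e^{O(dJ)}$ that approximates every $b_I$ to within $c_0a_j\lambda$, for every tilt. A union bound over this net and the $J(J+1)$ choices of $(j,\lambda)$ completes the proof. ∎

**Lemma A4.** *On the event of Lemma A3, let $r=2^{-j_0}$ with $1\le j_0\le J$. Suppose a pair satisfies:*

*(i) at each level $1\le j\le j_0$, all but at most $K$ cells have $A_I^0\lesssim r$ and $|b_I|\lesssim r\,a_j$;*

*(ii) any collection of at most $K$ cells of level $j_0$ has $\sum_Ip(f\in I)\lesssim Kr$.*

*Then $\mathbb E_p[T(f-V)^2]\lesssim JKr$.*

*Proof.* Let $\lambda$ be a power of two that is a sufficiently large constant multiple of $r$. If $\lambda>1$, the conclusion is trivial. Otherwise, by (i), all but at most $K$ cells at each level have $A_I^0\le c_0\lambda$ and $|b_I|\le c_0a_j\lambda$. By Lemma A3, fewer than $K/c_0$ cells at each level are leaky. Call a cell *heavy* if $A_I^1\ge\lambda$. A heavy cell is either leaky or one of the exceptions in (i), so there are $O(K)$ heavy cells per level.

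Let $E_j$ be the event that $T=1$ and that $f$ and $V$ lie in different cells of level $j$. Start from the partition of level $j$ and repeatedly split heavy cells, stopping at level $j_0$. The resulting partition has at most $2^j+O(JK)$ cells that are not heavy, and $O(K)$ heavy cells of level $j_0$. Each of its cells satisfies $p(E_j,\ f\in I)\le A_I^1$. Using (ii) for the heavy cells,
$$p(E_j)\lesssim(2^j+JK)\,r .$$

If $f$ and $V$ first fall in different cells at level $j$, then $|f-V|\le2^{1-j}$. Therefore
$$\mathbb E_p[T(f-V)^2]\le r^2+\sum_{j=1}^{j_0}4^{1-j}p(E_j)\lesssim JKr .\qquad∎$$

**Proof of Theorem 2.** Work on the event of Lemma A3 for both outcomes. We have $\epsilon_{\rm PEHE}\le2\sum_t\mathbb E_q(f_t-m_t)^2$. It therefore suffices to verify (i) and (ii) for a suitable $r$ with $\mathcal E\le Kr$. If the $r$ chosen below is at least 1, the bound is trivial.

Let $\mathcal E_I=\mathbb E_q[(1-T)(f-V)^21\{f\in I\}]$. These sum to at most $\mathcal E$ over each level. A control counted in $A_I^0$ either has $V$ within $w$ of an endpoint of $I$, or has $|f-V|\ge w$. By Assumption 2′, for every $w>0$,
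$$A^0_I\lesssim w+\mathcal E_I/w^2 .\tag{3}$$
Also $(\kappa/2)\,p(T=1,f\in I)\le b_I+2p(T=0,f\in I)$, and $p(T=0,f\in I)\le L|I|+A^0_I$. Hence
$$p(f\in I)\lesssim|I|+A_I^0+|b_I| .\tag{4}$$

*Inequality (1).* Let $\beta_I=\mathbb E_q[(T-\pi)1\{f\in I\}]^2/q(f\in I)$, with $0/0=0$. Optimizing the critic's values shows that the $\beta_I$ of any $K$ cells of one level sum to at most $\Delta$. Since $|b_I|\lesssim\sqrt{\beta_I\,p(f\in I)}$, inequality (4) gives
$$p(f\in I)\lesssim|I|+A_I^0+\beta_I .\tag{5}$$

Let $r$ be the smallest power of two with $r\ge2^{-J}$ and $\mathcal E+\Delta\le Kr^\gamma$. At each level with $|I|\ge r$, fewer than $K$ cells have $\mathcal E_I+\beta_I>r^\gamma$. For the other cells, (3) with $w=r$ gives $A_I^0\lesssim r$, because $\gamma\ge3$. Then (5) gives $p(f\in I)\lesssim|I|$, and so
$$|b_I|\lesssim r^{\gamma/2}|I|^{1/2}\le r\,|I|^{(\gamma-1)/2}\le r\,|I|^s .$$
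This proves (i). By (3) and (5), any $K$ cells of length $r$ have total mass $\lesssim Kr+\mathcal E/r^2+\Delta\lesssim Kr$. This proves (ii).

*Inequality (2).* Let $r$ be the smallest power of two with $r\ge2^{-J}$ and $w:=r^{1+s}\ge\mathcal E^{1/3}+D^{1/2}$. By (3), every cell has $A^0_I\lesssim w\le r$.

Choose $(1/w)$-Lipschitz functions $0\le\chi^-\le1_I\le\chi^+\le1$ that differ only within $w$ of the endpoints of $I$. As in (3), controls with $f$ in that region have mass $\lesssim w+\mathcal E/w^2\lesssim w$. Consequently
$$\mathbb E_q[(T-\pi)\chi^-(f)]-O(w)\ \le\ \mathbb E_q[(T-\pi)1_I(f)]\ \le\ \mathbb E_q[(T-\pi)\chi^+(f)]+O(w).$$
The outer expectations have absolute value at most $D/w\le w$. So $|b_I|\lesssim r^{1+s}\le r|I|^s$ whenever $|I|\ge r$. This proves (i), and (4) gives (ii). ∎

### A.4 The upper bound for the algorithm

**Proof of Theorem 3.** We may assume that $n$ exceeds a constant, so that $K=dJ^2$ meets the condition of Theorem 2 with $\delta=1/n$. Let $\mathcal Q$ consist of the functions
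$$(Y-f_T)^2-(Y-m_T)^2\qquad\text{and}\qquad2(T-\pi)\varphi(f_t)-\varphi(f_t)^2,$$
for $F\in\mathcal F$, $t\in\{0,1\}$ and $\varphi\in\mathcal G_{J,K}$.

To cover $\mathcal Q$, cover $f_t$ and $\pi$ at a scale of order $1/n$, and cover $[f_t]_J$ at a scale of order $2^{-J}/n$. Then choose the critic's level and cells, and round its values. The resulting net has logarithmic size $O((d+K)J)=O(KJ)$. By Lemma A2, there is a random $Z\ge0$ with $\mathbb EZ\lesssim KJ/n$ such that
$$|\mathbb E_ng-\mathbb E_qg|\le\mathbb E_qg^2/18+Z\qquad\text{for all }g\in\mathcal Q .$$

Functions of the first kind have $\mathbb E_qg=\mathcal E$ and $\mathbb E_qg^2\le4\mathcal E$. Their empirical mean thus lies between $\mathcal E/2-Z$ and $2\mathcal E+Z$.

Functions of the second kind have $\mathbb E_qg^2\le9\,\mathbb E_q\varphi(f_t)^2$. At the optimal population critic, $\mathbb E_qg=\mathbb E_q\varphi(f_t)^2$. This gives $\widehat\Delta\ge\Delta/2-2Z$. For any critic,
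$$\mathbb E_ng\le\mathbb E_q\big[2(T-\pi)\varphi(f_t)-\varphi(f_t)^2/2\big]+Z .$$
Maximizing cell by cell gives $\widehat\Delta\le2\Delta+2Z$.

Comparing $\widehat F$ with each $F\in\mathcal F$ now yields
$$\mathcal E(\widehat F)+\Delta(\widehat F)\lesssim(\alpha+1/\alpha)(\Lambda^*+Z+1/n).$$
Insert this in (1) and apply Jensen's inequality. The exceptional tilts contribute at most $4/n$. Since $JK=dJ^3$, the stated bound follows.

If the class is well specified, then $\mathbb E_q[T-\pi\mid m_0,m_1]=0$ for the correct model, because $G$ is a function of $(m_0,m_1)$. That model has $\mathcal E=\Delta=0$. ∎

### A.5 The lower bound

**Proof of Theorem 4.** The construction hides the true predictor among many decoys, each carrying its own random density.

*The class.* Let $M=2^d$ and $x=(x_0,x_1,\dots,x_M)\in[0,1]^{M+1}$. The class consists of the $M$ models $(x_i,x_0,1/2)$, $1\le i\le M$, so it satisfies Assumption 1. Under hypothesis $i$ we take $m_0=x_i$ and $m_1=x_0$, with Bernoulli outcomes.

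*The scales.* Let $\ell=\lceil\gamma^{-1}\log_2n\rceil$ and $N=2^\ell$. Put $\ell'=\ell$ if $s\le1$, and $\ell'=\lceil\log_2n\rceil$ otherwise. In both cases
$$\frac nN\Big[4^{-\ell'}+\Big(\sum_{\ell<j\le\ell'}a_j\Big)^2\Big]\lesssim1 .\tag{6}$$
For a small constant $c_1$, let $k=\min(\lfloor c_1d/\log n\rfloor,\ N/8)$ and
$$\Omega=\big[\tfrac14,\tfrac14+\tfrac kN\big)\cup\big[\tfrac58,\tfrac58+\tfrac kN\big).$$

Call a cell *inner* if it meets $\Omega$. At most $2k+4\ell$ inner cells have level below $\ell$, and all other inner cells lie inside $\Omega$. Attach each tree variable to the cell it splits. Draw $M$ independent arrays $U^1,\dots,U^M$ of variables for the inner cells, and one array $O$ for the remaining cells. Let $g_i$ be the density built from $(U^i,O)$. Each $g_i$ has the law of Definition 3, and its restriction to $\Omega$ depends only on $U^i$.

*The base population for hypothesis $i$.* Draw a fair coin $T$ and uniform variables $x_0$ and $x_i=V$, all independent. Generate the other coordinates $x_{i'}$ conditionally independently, as follows.

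- If $V\notin\Omega$, set $x_{i'}=V$.
- If $V\in\Omega$ and $T=1$, draw $x_{i'}$ from $g_{i'}$ conditioned on $\Omega$.
- If $V\in\Omega$ and $T=0$, draw $x_{i'}$ from $g_{i'}$ conditioned on the level-$\ell'$ cell containing $V$.

The class is well specified for this population, and Assumption 2′ holds with $L=1$. The population depends only on $(U^{i'})_{i'\ne i}$, so it is independent of $g_i$. We may therefore use $g^0=g_i$, together with an independent $g^1$, as its tree tilt. Let $q_i$ be the resulting law of one observation.

It suffices to bound the risk averaged over all these variables and a uniformly chosen $i$. Condition on $U^1,\dots,U^M,O$ and $g^1$, which are independent of $i$.

*The data carry little information about $i$.* Define $W=V$ if $V\notin\Omega$, and otherwise let $W$ be the level-$\ell'$ cell of $V$. Under $q_i$, the law of $(X,T)$ is obtained by drawing $V\sim g_i$ and applying to $W$ a kernel that does not depend on $i$. That kernel draws $T$ and $x_0$, and then generates $x_1,\dots,x_M$:

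- Outside $\Omega$, it sets them all equal to $W$.
- Inside $\Omega$, it draws each independently from its own density, conditioned on $\Omega$ if $T=1$ and on the cell $W$ if $T=0$.

Let $u$ assign a multiple of $1/n$ in $[-1,1]$ to each inner cell of level below $\ell$. Define a reference law $Q_u$ by two changes to this description. First, draw $V$ from the density built from $u$, from $O$, and from zeros on the other inner cells. Second, for controls in $\Omega$, use the left endpoint of $W$ as the outcome mean.

Choose $u$ nearest to $U^i$. The likelihood ratio of $W$ is $1+O(1/n)$ outside $\Omega$. Inside $\Omega$, which has probability $O(k/N)$, it is $1+O(1/n+\sum_{\ell<j\le\ell'}a_j)$. The outcome means differ only in $\Omega$, by at most $2^{-\ell'}$, and there they lie in $[1/4,3/4]$. The chain rule, the inequality $\mathrm{KL}\le\chi^2$ and (6) give
$$n\,\mathrm{KL}(q_i\,\|\,Q_u)\lesssim1+k .$$

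Compare each $q_i^{\otimes n}$ with the uniform mixture of the laws $Q_u^{\otimes n}$, as in Yang and Barron (1999). The mutual information between $i$ and the sample is then at most
$$(2k+4\ell)\log(2n+1)+O(1+k)\le\tfrac14\log M,$$
provided $c_1$ is small and $d\ge C\log^2n$. By Fano's inequality, every guess of $i$ is wrong with probability at least $1/2$.

*The hypotheses are far apart.* Let $\nu$ be the law of $X$ given $T=1$ and $V\in\Omega$. It is the same for all $i$. Under $\nu$, the coordinates $x_1,\dots,x_M$ are independent, and each falls in either piece of $\Omega$ with probability at least $1/3$. The pieces are at distance at least $1/4$. Hence
$$\|x_i-x_{i'}\|^2_{L^2(\nu)}\ge1/48\qquad(i\ne i').$$

Given $\hat\tau$, guess the index whose coordinate is nearest to $x_0-\hat\tau$ in $L^2(\nu)$. A wrong guess implies $\|\hat\tau-\tau\|^2_{L^2(\nu)}\ge1/192$. Since $q_i(T=1,V\in\Omega)\ge3k/(4N)$, the expected ITE error is at least a constant times
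$$\frac kN\ \gtrsim\ \min\Big\{1,\ \frac{d\,n^{-1/\gamma}}{\log n}\Big\}.\qquad∎$$
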